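\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\d}{{\rm d}}
\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\M}{\mathbf{M}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}

\title{Cartesian maps, Jacobians, and the rate of weak continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.}
We determine the modulus of continuity of the Jacobian, as a distribution and for the uniform distance, on three-dimensional Cartesian maps whose minors are bounded in $L^p$. It is Lipschitz for $p\geq 3/2$ and H\"older with an explicit sharp exponent for $1<p<3/2$. For $p=1$ there is no modulus. On smooth maps the estimate is Lipschitz even for $p=1$ in dimension three, and this fails in every higher dimension.

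\medskip
\textbf{R\'esum\'e.}
On d\'etermine, pour la distance uniforme, le module de continuit\'e faible du jacobien des applications cart\'esiennes en dimension trois dont les mineurs sont born\'es dans $L^p$.

\medskip
\textbf{Riassunto.}
Determiniamo, per la distanza uniforme, il modulo di continuit\`a debole dello jacobiano delle mappe cartesiane in dimensione tre con minori limitati in $L^p$.

\section{Introduction}

Let $N$ be the open unit ball of $\Rm^n$, and fix a function $\psi\in C_c^\infty(N)$ which is not identically zero. For two maps $u,w:N\to\Rm^n$ we put
$$J=J(u,w)=\det\d w-\det\d u .$$
We ask how small $\int_N\psi J\,\d t$ has to be when $u$ and $w$ are uniformly close and their minors are under control. The minors of a linear map $v$ are measured, in operator norms, by
$$r(v)=\|v\|+\|\wedge_2v\|+\cdots+\|\wedge_nv\| .$$
Two definitions are needed.

\medskip\noindent
\textbf{Cartesian maps :}
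A map $u\in W^{1,1}(N,\Rm^n)$ is Cartesian if $r(\d u)\in L^1$ and
\begin{equation}\label{cart}
\d(u^*\chi)=u^*\d\chi
\end{equation}
in the sense of distributions, for each smooth form $\chi$ of degree less than $n$ with $\chi$ and $\d\chi$ bounded. The Appendix shows that our results also hold for the class $\text{cart}_n(N,\Rm^n)$ as defined in \cite{BB}.

\medskip\noindent
\textbf{Modulus :}
For $1\leq p<\infty$, let $\mK_p$ be the set of Cartesian maps with $\int_Nr(\d u)^p\,\d t\leq1$, and let
$$\omega_p(\delta)=\sup\Big\{\Big|\int_N\psi J(u,w)\,\d t\Big|\ :\ u,w\in\mK_p,\ \|u-w\|_\infty\leq\delta\Big\}.$$

\medskip
Bernard and Bessi \cite{BB} obtain Cartesian minimizers for polyconvex integrands bounded below by a superlinear function of $r$. Their argument rests on the weak continuity of minors on sets such as $\mK_p$, $p>1$, which they prove by compactness and blow-up (Theorem 2 and Section 4.3 of \cite{BB}). It implies that $\omega_p(\delta)\to0$ as $\delta\to0$, without a rate. Our main result says how far this can be improved in dimension three. Set
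$$\theta(p)=\frac{(p-1)(8p-6)}{p(2p-1)}\quad\text{if }1\leq p\leq\frac32,
\qquad\theta(p)=1\quad\text{if }p\geq\frac32 .$$
Then $\theta(1)=0$, and $0<\theta(p)<1$ for $1<p<3/2$.

\begin{thm}\label{main}
Let $n=3$ and $1\leq p<\infty$. There is $C=C(p,\psi)$ such that
$$C^{-1}\delta^{\theta(p)}\leq\omega_p(\delta)\leq C\delta^{\theta(p)}\qquad\text{for }0<\delta\leq1 .$$
The lower bound is achieved by bounded maps with compact support in $N$.
\end{thm}

For $p<3/2$ our examples are discontinuous along segments. Some singularity is unavoidable, because regular maps behave much better.

\begin{thm}\label{smooth}
Let $n=3$. There is $C=C(\psi)$ such that, for all $u,w\in W^{1,3}(N,\Rm^3)$,
$$\Big|\int_N\psi J(u,w)\,\d t\Big|\leq C\,\|u-w\|_\infty\int_N\big(\|\wedge_2\d u\|+\|\wedge_2\d w\|\big)\,\d t .$$
\end{thm}

This estimate comes from the topology of surfaces, and it stops at dimension three.

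\begin{thm}\label{four}
Let $n\geq4$. There are smooth, compactly supported maps $u_j,w_j\in\mK_1$ such that $\|u_j-w_j\|_\infty\to0$ and $\inf_j|\int_N\psi J(u_j,w_j)\,\d t|>0$.
\end{thm}

We also show that, for $n\geq3$, no rate is valid for all the superlinear growths allowed in \cite{BB}; see Corollary \ref{norate}.

Weak continuity of minors in Sobolev spaces is classical, see \cite{Ba}. The version for Cartesian maps is due to Giaquinta, Modica and Sou\v cek \cite{GMS}, see also \cite{Mu}. The closest quantitative work is that of Brezis and Nguyen \cite{BN}. Among their estimates is
\begin{equation}\label{bn}
\Big|\int_N\psi J\,\d t\Big|\leq C\|\d\psi\|_\infty\|u-w\|_\infty\big(\|\d u\|_{L^{n-1}}+\|\d w\|_{L^{n-1}}\big)^{n-1},
\end{equation}
and they also prove versions in $L^q$, in BMO and in fractional Sobolev spaces. A qualitative refinement near $W^{1,n-1}$ is in \cite{BC}, and Mal\'y's example \cite{Ma} shows what can go wrong below that exponent. For $n=3$, the estimate (\ref{bn}) says nothing on $\mK_p$ when $p<2$, and we know of no earlier rate in that range. Theorem \ref{smooth} replaces the Dirichlet energy in (\ref{bn}) by the $L^1$ norm of the cofactors. The price is that our constant involves two derivatives of $\psi$. Our upper bounds are specific to the uniform distance, while the lower bounds hold a fortiori for every $L^q$ distance.

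Several tools are borrowed. Homogeneous extensions of homologically trivial loops are a known source of Cartesian maps \cite{GMS}. Dyadic trees with a concave cost come from branched transport \cite{Xi}. Filling one skeleton after another with the isoperimetric inequality is a standard device, see \cite{Gr}, and so is the removal of bigons \cite{FM}. The example behind Theorem \ref{four} uses the genus three Heegaard splitting of the $3$-torus.

Section \ref{branched} builds the examples for Theorem \ref{main}, and Section \ref{fluxes} proves the matching upper bound. Section \ref{surfaces} compares the volumes enclosed by two nearby surfaces. The three theorems are deduced in Section \ref{conclusion}.

\subsection{Some notation}

The letters $c,C$ denote positive constants which may depend on $n$, $p$ and $\psi$. If $\sigma$ is an oriented cell, $u_\#\sigma$ is the current $\chi\mapsto\int_\sigma u^*\chi$. By the area formula, it is integer rectifiable when $u_{|\sigma}$ is in $W^{1,1}$ and has integrable minors. We write $\M$ for the mass, and we use two facts from \cite{Fe}.
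\begin{itemize}
\item \emph{Isoperimetric inequality} (4.2.10). A compactly supported integer rectifiable $2$-cycle $Z$ in $\Rm^3$ bounds a compactly supported integer rectifiable $3$-current of mass at most $C\M(Z)^{3/2}$.
\item \emph{Constancy theorem} (4.1.7). On a connected open subset of $\Rm^3$, a $3$-current without boundary has constant multiplicity.
\end{itemize}
Our examples are built on $\Rm^n$, and then moved into $N$ as follows.

\begin{lem}\label{scale}
Let $u,w:\Rm^n\to\Rm^n$ be bounded Cartesian maps supported in the ball of radius $A\ell$ about $0$. Assume that, for some $m>0$ and some index $i$,
$$\int|J|\,\d t\leq Am,\qquad\Big|\int t_iJ\,\d t\Big|\geq m\ell/A .$$
There are $t_0\in N$, a rotation $O$ and $c=c(A,\psi)>0$ with the following property. For $0<\epsilon\leq c/\ell$, the maps $\tilde u(t)=\epsilon u(O(t-t_0)/\epsilon)$ and $\tilde w(t)=\epsilon w(O(t-t_0)/\epsilon)$ have compact support in $N$, and
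$$\Big|\int_N\psi J(\tilde u,\tilde w)\,\d t\Big|\geq c\,\epsilon^{n+1}m\ell .$$
This operation multiplies $\|u-w\|_\infty$ by $\epsilon$ and $\int r(\d u)^p$ by $\epsilon^n$.
\end{lem}

\begin{proof}
Choose $t_0$ with $\nabla\psi(t_0)\neq0$, and let $O$ send this vector to the $i$-th axis. By (\ref{cart}), $\int J=0$. Taylor's formula then bounds the quantity to be estimated from below by
$\epsilon^{n+1}|\nabla\psi(t_0)|m\ell/A-C\epsilon^{n+2}A^3m\ell^2$.
\end{proof}

\section{Branched maps}\label{branched}

In this section $n=3$ and $1\leq p<3/2$. A \emph{box of size $R$} is a product of three intervals whose lengths are even integers in $[R,2R]$. We denote by $x_P$ the center of the bottom face of the box $P$.

\subsection{Bubbles}

We first build two surfaces which stay at bounded distance, although one encloses a large box and the other encloses nothing.

\begin{defn}
A map $U:\Rm^2\to\Rm^3$ is tame if it is locally Lipschitz outside a finite set and if, at each point $y_0$ of this set,
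$$U(y_0+s\vartheta)=\gamma(\vartheta)\qquad\text{for }\vartheta\in\partial[-1,1]^2\text{ and small }s>0,$$
where $\gamma$ is a Lipschitz loop with $\int\gamma^*\chi=0$ for each smooth $1$-form $\chi$.
\end{defn}

If $U$ is tame and compactly supported, Stokes' formula shows that $U_\#\Rm^2$ is a cycle.

\begin{lem}\label{bubble}
For each box $P$ of size $R$ there are tame maps $U,W$, supported in $[-\frac15,\frac15]^2$, such that
$$|U-W|\leq2,\qquad U_\#\Rm^2=0,\qquad W_\#\Rm^2=\partial(P-x_P).$$
Moreover, for $V=U$ and $V=W$,
\begin{equation}\label{bubbleest}
|V|\leq CR,\qquad\|\d V\|_{L^p}\leq CR^2,\qquad\|\wedge_2\d V\|_{L^\infty}\leq CR^2 .
\end{equation}
\end{lem}

\begin{proof}
Write $P-x_P=\Pi\times[0,R_3]$. The rectangle $\Pi$ is centered at $0$ and is a union of unit squares of the integer grid. We construct maps supported in $4\Pi$, and rescale at the end.

\emph{The edges.} On each edge $\{z+se_i:0\leq s\leq1\}$ of the grid, define $a,b$ with values in $\Rm^2$ and $h$ with values in $\Rm$ by affine interpolation in the table
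$$\begin{array}{c|ccccc}
s&0&1/4&1/2&3/4&1\\ \hline
a&z&z+e_i&z+e_i&z+e_i&z+e_i\\
b&z&z&z&z+e_i&z+e_i\\
h&0&0&R_3&R_3&0
\end{array}$$
Put $U=(a,h)$ and $W=(b,h)$. Thus $U$ crosses at height $0$ and then goes up and down, while $W$ goes up, crosses at height $R_3$, and comes down. Around a unit square $\sigma$ the vertical segments cancel, so that
$$U_\#\partial\sigma=\partial\sigma\times\{0\},\qquad W_\#\partial\sigma=\partial\sigma\times\{R_3\}.$$

\emph{The squares.} Let $y_0$ be the center of $\sigma\subset\Pi$, and let $I$ and $I'$ be the first and third quarters of its lower side. Define $\tilde a$ on $\partial\sigma$ to be equal to $a$ outside $I$. On $I$, let it join the same two vertices as $a$, at constant speed, along the three other sides of $\sigma$. Define $\tilde b$ from $b$ in the same way, using $I'$. The loops $(\tilde a,h)$ and $(\tilde b,h)$ are zero as currents. For $y\in\partial\sigma$, $0<s\leq1$ and $\mu=\max(0,2s-1)$, we set at the point $y_0+s(y-y_0)$
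$$U=\big(\mu a+(1-\mu)\tilde a,\,h\big)(y),\qquad W=\big(\mu b+(1-\mu)\tilde b,\,h\big)(y).$$
The singularity at $y_0$ is tame. The two maps have the same height and their horizontal parts lie in $\sigma$, so $|U-W|\leq2$.

The map $U$ has rank at most one, except on the trapezoid $\{y\in I,\ s\geq1/2\}$. There $h=0$, the derivative is bounded, and the boundary of the trapezoid is sent onto $\partial\sigma\times\{0\}$. The same holds for $W$ with $I'$ and the height $R_3$. Hence
$$U_\#\sigma=\sigma\times\{0\},\qquad W_\#\sigma=\sigma\times\{R_3\}.$$
For both maps, $\|\wedge_2\d V\|\leq C$ and $\|\d V\|\leq CR/|\cdot-y_0|$ on $\sigma$.

\emph{Closing up.} For $y\in\partial\Pi$, we set at the point $sy$
$$\begin{array}{ll}
U=(a,h)(y),\quad W=\big((2-s)b+(s-1)a,\,h\big)(y)&\text{if }1\leq s\leq2,\\
U=W=\big(a,\,(3-s)h\big)(y)&\text{if }2\leq s\leq3,\\
U=W=\big((4-s)a,\,0\big)(y)&\text{if }3\leq s\leq4,
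\end{array}$$
and $U=W=0$ outside $4\Pi$. In these coordinates $|\d s|\leq C/R$ and $|\d y|\leq C$, so $\|\d V\|\leq CR$. We have $|\partial_sV|\,|\partial_yV|\leq CR$ in the first and third rings. The rank is at most one in the second ring, because $a$ moves only where $h=0$. Thus $\|\wedge_2\d V\|\leq C$ everywhere.

The cycle $U_\#\Rm^2$ is supported in $\Pi\times\{0\}$. In the first ring $a(y)$ and $b(y)$ lie on the same side of $\Pi$. Hence the cycle $W_\#\Rm^2$ is supported in the boundary of $\Pi\times[0,R_3]$, and it has multiplicity one on the top face. The constancy theorem, applied to the $3$-currents which they bound, identifies both cycles.

Since $p<2$, we have $\int\|\d V\|^p\leq CR^{p+2}$. Replacing $V(y)$ by $V(20Ry)$ gives (\ref{bubbleest}).
\end{proof}

\subsection{Networks}

We now transport bubbles along lattice edges, and let them split at the vertices.

\begin{defn}
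A network is a finite set of edges of the lattice $\Zm^3$, each edge $e$ carrying an orientation and a box $P_e$ of size $R_e$. A vertex which belongs to exactly one of these edges is a leaf. At every other vertex we require that, almost everywhere,
$$\sum_{e\text{ incoming}}1_{P_e}=\sum_{e\text{ outgoing}}1_{P_e}.$$
\end{defn}

Let $Q_z=z+[-\frac12,\frac12]^3$. We denote by $F_e$ the face crossed by the edge $e$, oriented as a part of the boundary of the cube which $e$ leaves.

\begin{lem}\label{network}
Consider a network and a compactly supported Lipschitz map $g:\Rm^3\to\Rm^3$ such that $g(e)\subset P_e$ for each of its edges. Put $G=1+\|\d g\|_\infty$. There are bounded Cartesian maps $u,w$ with $|u-w|\leq2$, equal to $g$ outside the cubes $Q_z$ centered at the vertices of the network, and such that:

(i) If $z$ is not a leaf, then $J=0$ on $Q_z$ and
$$\int_{Q_z}r(\d u)^p+r(\d w)^p\leq C\sum_{e\ni z}\big(R_e^2+G^2R_e+G^3\big)^p.$$

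(ii) If $z$ is a leaf with edge $e$, then
$$\int_{Q_z}J=\pm|P_e|,\qquad\int_{Q_z}|J|\leq CR_e^3,\qquad\int_{Q_z}r(\d u)^p+r(\d w)^p\leq C(R_e+G)^{3p},$$
with the sign $+$ if and only if $e$ is outgoing.
\end{lem}

\begin{proof}
Identify $F_e$ with $[-\frac12,\frac12]^2$ by an oriented isometry, and let $U_e,W_e$ be the maps given by Lemma \ref{bubble} for $P_e$. Fix a smooth function $\eta$ from this square to $[0,1]$, equal to $1$ on $[-\frac14,\frac14]^2$ and to $0$ near the boundary. Let $z$ be an end of $e$. For $t$ in the pyramid with apex $z$ and base $F_e$, let $y\in F_e$ be the radial projection of $t$ and let $\rho=|t-z|_\infty$. Set
$$u(t)=(1-\eta(y))\,g(t)+\eta(y)\,x_{P_e}+\kappa_z(\rho)\,U_e(y),$$
and define $w$ in the same way with $W_e$. Here $\kappa_z\equiv1$ if $z$ is not a leaf. At the leaves, $\kappa_z$ is a fixed smooth function with values in $[0,1]$, equal to $0$ near $0$ and to $1$ near $1/2$. Outside the pyramids, $u=w=g$.

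\emph{Estimates.} In a pyramid, $|\d y|\leq C/\rho$ and $\d t=4\rho^2\,\d\rho\,\d y$. Where $y\notin[-\frac14,\frac14]^2$ we have $u=w$, and $\d u$ is the sum of $(1-\eta)\d g$ and of a rank one term of norm at most $C(R_e+G)/\rho$. Minors are affine along rank one directions, so $r(\d u)\leq CG^2(R_e+G)/\rho$ there.

Where $y\in[-\frac14,\frac14]^2$, both maps have the form $x_{P_e}+\kappa_z(\rho)V(y)$. If $z$ is not a leaf, the determinant vanishes and
$$r\leq C\big(\|\d V(y)\|/\rho+R_e^2/\rho^2\big).$$
Since $p<3/2$, the function $\rho^{2-2p}$ is integrable, and (i) follows from (\ref{bubbleest}). If $z$ is a leaf, the derivative vanishes for small $\rho$, and $\kappa_z'$ adds a rank one term of norm at most $CR_e$. Hence $r\leq CR_e(\|\d V(y)\|+R_e^2)$. The integral of the determinant over this region is
$$\pm\int_0^{1/2}\kappa_z^2\kappa_z'\,\d\rho\int\det(V,\partial_1V,\partial_2V)\,\d y .$$
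By Lemma \ref{bubble}, it equals $0$ for $V=U_e$ and $\pm|P_e|$ for $V=W_e$. This proves (ii).

\emph{The maps are Cartesian.} We treat $w$, the case of $u$ being the same. This map is locally Lipschitz outside the segments which join the ends of each edge $e$ to the singular points of $W_e$. Let $\chi$ be a smooth $j$-form on the target and let $\varphi$ be a test form of degree $2-j$. Remove the cubes $\{|t-z|_\infty<\rho_0\}$ around the vertices, and the tubes $\{|y-y_0|_\infty<\epsilon\}$ around the segments. By Stokes' formula for Lipschitz maps, it is enough to check that the integral of $w^*\chi\wedge\varphi$ over the boundary tends to $0$ when first $\epsilon\to0$, then $\rho_0\to0$.

Parametrize the side of a tube by the coordinate $s$ along $e$ and by $\vartheta=(y-y_0)/\epsilon$. There $w=x_{P_e}+\kappa(s)\gamma(\vartheta)$ does not depend on $\epsilon$, and the pull-back of $\varphi$ converges uniformly to a form which involves only $s$ and $\d s$. The limit of the integral is therefore $\int\d s\int\gamma^*\chi_s$ for some smooth $1$-forms $\chi_s$. It vanishes because $W_e$ is tame.

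Next, dilate the boundary of the small cube around $z$ onto $\partial Q_z$. The form $w^*\chi$ converges in $L^1(\partial Q_z)$ to $w_0^*\chi$, where $w_0$ is given by the formula for $w$ with $g(z)$ and $\kappa_z(0)$ in place of $g(t)$ and $\kappa_z(\rho)$. The pull-back of $\varphi$ is $O(\rho_0^{2-j})$. So the limit is $0$ if $j<2$, and it is $\varphi(z)\int_{\partial Q_z}w_0^*\chi$ if $j=2$. Outside the central squares of the faces, $w_0$ has rank at most one. At a leaf it is constant on the central square, and the integral vanishes. At any other vertex the integral is
$$\sum_{e\text{ outgoing}}\int_{P_e}\d\chi-\sum_{e\text{ incoming}}\int_{P_e}\d\chi=0 .\qedhere$$
\end{proof}

\subsection{A dyadic tree}

\begin{prop}\label{tree}
Let $\ell$ be a large power of $2$ and let $m=\ell^{9-6/p}$. There are bounded Cartesian maps $u,w$, supported in the ball of radius $C\ell$, such that $|u-w|\leq2$ and
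$$\int r(\d u)^p+r(\d w)^p\leq C\ell^{6p-3},\qquad\int|J|\leq Cm,\qquad\Big|\int t_3J\Big|\geq cm\ell .$$
\end{prop}

\begin{proof}
If $p=1$, apply Lemma \ref{network} to the segment from $(0,0,-\ell)$ to $(0,0,\ell)$, with $P_e=[0,2\ell]^3$ on every edge and $g=0$.

Assume now that $p>1$, and let $K=\lceil\ell^{2-2/p}\rceil$. Cut $B_0=[0,2\ell]^3$ in half perpendicularly to the first axis, cut the halves perpendicularly to the second axis, and continue cyclically until $\ell^3$ cubes of side $2$ are reached. Draw an oriented segment from the center of each box which is cut to the center of each of its halves, and one from $(\ell,\ell,0)$ to the center of $B_0$.

The segment which ends at the center of $B$ lies in the interior of $B$, except for its initial point. If $B$ is cut, this segment also lies in the cutting plane, so it misses the interiors of the halves. Hence the segments meet only at their ends. We give the dilated box $KB$ to each edge of the segment which ends at the center of $B$. Finally we add the mirror image of this tree in the plane $t_3=0$, with the same boxes and with reversed orientations. The result is a network.

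Let $g_0$ be a fixed compactly supported Lipschitz map, equal to $(t_1,t_2,|t_3|)$ on $[-3,3]^3$. We apply Lemma \ref{network} with $g(t)=K\ell\,g_0(t/\ell)$, so that $G\leq CK$. For each $s\in\{2,4,\dots,2\ell\}$, the boxes $B$ with shortest side $s$ contribute at most $C\ell^3s^{-2}$ edges, and these have $R_e=Ks$. The leaves and the region where $u=w=g$ contribute at most $CK^{3p}\ell^3$ to the energy. Since $1<p<2$,
\begin{align*}
\int r(\d u)^p+r(\d w)^p&\leq CK^{3p}\ell^3+C\sum_s\ell^3s^{-2}(K^2s^2+K^3s)^p\\
&\leq C\big(K^{3p}\ell^3+K^{2p}\ell^{2p+1}\big)\leq C\ell^{6p-3}.
\end{align*}
The function $J$ is supported in the $2\ell^3$ cubes centered at the leaves, so $\int|J|\leq CK^3\ell^3$. Its integral is $-8K^3$ on each upper cube and $8K^3$ on each lower one. The upper leaves have mean height $\ell$, and thus
$$\Big|\int t_3J\Big|\geq16K^3\ell^4-CK^3\ell^3 .$$
It remains to note that $m\leq K^3\ell^3\leq8m$.
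\end{proof}

\section{Discrete fluxes}\label{fluxes}

In the previous section, moving a volume $R^3$ through one face required minors of size $R^2$. We now show that every pair of Cartesian maps gives rise to a flow on a lattice with at least this cost. We keep $n=3$ and the notation $Q_z$, $F_e$.

\begin{lem}\label{flux}
Let $u,w$ be bounded Cartesian maps on a ball $\Omega$, with $|u-w|\leq1$. Let $p\geq1$ and assume that $\lambda=r(\d u)+r(\d w)$ is in $L^p$. After a translation of the lattice, there are numbers $\Phi_e$, defined when $F_e\subset\Omega$ and changing sign with the orientation of $e$, such that
$$\int_{Q_z}J=\sum_{e\text{ leaving }z}\Phi_e\quad\text{when }Q_z\subset\Omega,
\qquad\sum_e|\Phi_e|^{2p/3}\leq C\int_\Omega\lambda^p .$$
\end{lem}

\begin{proof}
By cells we mean the cubes $Q_z$ and their faces of all dimensions, when they are contained in $\Omega$. For almost every translation, the restrictions of $u$ and $w$ to each cell are in $W^{1,1}$, have integrable minors, and satisfy $|u-w|\leq1$. We also have, for almost every translation,
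$$\partial(u_\#\sigma)=u_\#\partial\sigma,\qquad\partial(w_\#\sigma)=w_\#\partial\sigma$$
for each cell $\sigma$. To see this, mollify the form $u^*\chi$ and use (\ref{cart}) and Stokes' formula. Then pass to the limit by Fubini's theorem, for $\chi$ in a countable set which is $C^1$-dense on compact sets. By averaging, we can choose such a translation for which the sum of $\int_\sigma\lambda^p$ over the cells of positive dimension is at most $C\int_\Omega\lambda^p$.

If $\sigma$ has dimension $0$ or $1$, let $H_\sigma$ be the image of $[0,1]\times\sigma$ under $(s,t)\mapsto(1-s)u(t)+sw(t)$. Extending $H$ linearly, we have
\begin{equation}\label{homotopy}
\partial H_\sigma=w_\#\sigma-u_\#\sigma-H_{\partial\sigma},
\end{equation}
and $\M(H_\sigma)\leq\int_\sigma\lambda$ in dimension $1$. If $F$ is a two-dimensional cell, $w_\#F-u_\#F-H_{\partial F}$ is then an integer rectifiable cycle. The isoperimetric inequality provides a $3$-current $H_F$ which satisfies (\ref{homotopy}) and
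$$\M(H_F)\leq C\Big(\int_F\lambda+\int_{\partial F}\lambda\Big)^{3/2}.$$
For a cube $Q$, the current $w_\#Q-u_\#Q-H_{\partial Q}$ is a compactly supported $3$-cycle in $\Rm^3$, so it vanishes. We take $\Phi_e=H_{F_e}(\d x_1\wedge\d x_2\wedge\d x_3)$, and the estimate follows from H\"older's inequality.
\end{proof}

The edges with a large flux are few. The next lemma makes a test function constant along them.

\begin{lem}\label{flatten}
Let $\phi:\Zm^3\to\Rm$ be $1$-Lipschitz for the graph distance $d$, and let at most $b$ edges be declared bad. Then $\phi=\phi_1+\phi_2$, where $\phi_1$ is $2$-Lipschitz and takes equal values at the two ends of each bad edge, and $0\leq\phi_2\leq b$. The support of $\phi_2$ has at most $Cb^3$ points, all within distance $2b$ of the support of $\phi$.
\end{lem}

\begin{proof}
Let $d'(z,z')$ be the least number of good edges on a path from $z$ to $z'$, so that $d-b\leq d'\leq d$. Put
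$$\phi_1(z)=\inf_{z'}\big(\phi(z')+2d'(z,z')\big).$$
This function is $2$-Lipschitz for $d'$, and $\phi-b\leq\phi_1\leq\phi$.

If $\phi_2(z)>0$, there is $z'$ such that $2d'(z,z')<\phi(z)-\phi(z')\leq d(z,z')$. A simple path which realizes $d'(z,z')$ has some number $\rho_z$ of edges, and more than half of them are bad. Thus $\rho_z<2b$, and $z$ is within distance $2b$ of the support of $\phi$. Moreover the ball of center $z$ and radius $\rho_z$ contains more than $\rho_z/2$ bad edges. By Vitali's lemma, there is a disjoint family of these balls whose triples cover the support of $\phi_2$. Their radii add up to at most $2b$, so the triples contain at most $Cb^3$ points.
\end{proof}

\begin{prop}\label{upper}
Let $1<p\leq3/2$ and $E>0$. If $u,w$ are Cartesian on $N$, with $\int_Nr(\d u)^p+r(\d w)^p\leq E$ and $\|u-w\|_\infty\leq\delta\leq1$, then
$$\Big|\int_N\psi J\,\d t\Big|\leq C(p,\psi,E)\,\delta^{\theta(p)} .$$
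\end{prop}

\begin{proof}
We may assume that $\delta$ is small and that $\psi$ is $1$-Lipschitz. We may also assume that the maps are bounded. Indeed, we can compose them with a smooth bounded $1$-Lipschitz map which is the identity on a large ball. This preserves the hypotheses, and dominated convergence applies as the ball grows.

Apply Lemma \ref{flux} to $u(\delta t)/\delta$ and $w(\delta t)/\delta$ on $\Omega=N/\delta$. Let $f_z$ be the integral over $Q_z$ of the difference of their Jacobians, and let $\phi(z)=\psi(\delta z)/\delta$. Define $\ell$ by $\delta=\ell^{1-2p}$. Then
\begin{equation}\label{budget}
\sum_z|f_z|^p+\sum_e|\Phi_e|^{2p/3}\leq C\delta^{-3}=C\ell^{6p-3},
\end{equation}
and
$$\Big|\int_N\psi J\,\d t-\delta^4\sum_z\phi(z)f_z\Big|\leq C\delta\int_N|J|\,\d t\leq C\delta .$$
If $p=3/2$, summation by parts gives $|\sum\phi(z)f_z|\leq\sum|\Phi_e|\leq C\delta^{-3}$, as required.

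If $p<3/2$, put $m=\ell^{9-6/p}$ and call $e$ bad when $|\Phi_e|>m$. Since $m^{2p/3}=\ell^{6p-4}$, there are at most $C\ell$ bad edges. Decompose $\phi$ by Lemma \ref{flatten}. As $\delta\ell=\ell^{2-2p}$ is small, the cubes centered on the supports of $\phi_1$ and $\phi_2$ lie in $\Omega$. Summation by parts and (\ref{budget}) give
$$\Big|\sum_z\phi_1(z)f_z\Big|\leq2\sum_{e\text{ good}}|\Phi_e|\leq Cm^{1-2p/3}\ell^{6p-3}=Cm\ell .$$
H\"older's inequality gives
$$\Big|\sum_z\phi_2(z)f_z\Big|\leq C\,\ell\cdot\ell^{3-3/p}\cdot\ell^{6-3/p}=Cm\ell .$$
We conclude by the identity
\begin{equation}\label{exponent}
(\ell^{1-2p})^4\,m\ell=\ell^{14-8p-6/p}=(\ell^{1-2p})^{\theta(p)} .
\end{equation}
\end{proof}

\section{Closed surfaces}\label{surfaces}

Let $\Sigma$ be a closed connected oriented surface of genus $k$. For a smooth map $U:\Sigma\to\Rm^3$, we denote by $A(U)$ its area counted with multiplicity, and by $V(U)=\int_\Sigma U^1\,\d U^2\wedge\d U^3$ the enclosed volume.

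\begin{prop}\label{volume}
If $U,W:\Sigma\to\Rm^3$ are smooth and $|U-W|\leq\delta$, then
$$|V(U)-V(W)|\leq100\,\delta\,\big(A(U)+A(W)+k\delta^2\big).$$
\end{prop}

The linear homotopy from $U$ to $W$ produces the mixed forms $\d U^i\wedge\d W^j$, which the areas do not control. We shall read their contribution on the crossings of two families of curves, where most of it cancels.

\begin{lem}\label{curves}
Let $\alpha,\beta$ be transverse closed one-dimensional submanifolds of $\Sigma$. Let $m$ points of $\alpha\cup\beta$, other than crossings, be marked. Call edge an arc of $\alpha$ or $\beta$ between consecutive crossings. Assume that each crossing $q$ carries a sign $\varepsilon(q)$ and two numbers $f(q),g(q)$ with $|f(q)-g(q)|\leq3$. Assume that the two ends of each unmarked edge have opposite signs, the same value of $f$ if the edge is in $\alpha$, and the same value of $g$ if it is in $\beta$. Then
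$$\Big|\sum_q\varepsilon(q)\big(f(q)-g(q)\big)\Big|\leq6(m+k).$$
\end{lem}

\begin{proof}
Call faces the components of $\Sigma\setminus(\alpha\cup\beta)$. A face is marked if there is a marked point on its boundary. We simplify the curves by two operations. The first deletes a component of $\alpha$ or $\beta$ which has no crossing.

The second applies to an unmarked face which is a disc with two corners. The corners have opposite signs, so they are distinct crossings. They have the same values of $f$ and $g$, so their terms in the sum cancel. We remove them by pushing $\alpha$ across the disc. On each curve, this either merges three consecutive edges into one or leaves a component without crossings, and the hypotheses are preserved.

After finitely many operations, neither applies. The sum has not changed and $m$ has not increased. If the curves have not disappeared, they form a graph with $v$ vertices and $2v$ edges. Let $\chi(D)$ be the Euler characteristic of the face $D$ and $c(D)$ its number of corners. Since $\sum c(D)=4v$, Euler's formula reads
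$$\sum_D\Big(\chi(D)-\frac{c(D)}4\Big)=2-2k .$$
The sides of a face belong alternately to $\alpha$ and $\beta$, so $c(D)$ is even and positive. Only a disc with two corners gives a positive term, and no unmarked face is of this kind. There are at most $2m$ marked faces, each with $\chi(D)\leq1$. Therefore
$$\sum_{D\text{ marked}}\frac{c(D)}4\leq2m+2k .$$

Now give one quarter of $\varepsilon(q)(f(q)-g(q))$ to each of the four corners at $q$. The corners of an unmarked face receive a total of zero. Indeed, the terms $\varepsilon f$ cancel in pairs along its sides in $\alpha$, and the terms $\varepsilon g$ along its sides in $\beta$. The marked faces receive at most $3(2m+2k)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition \ref{volume}]
By scaling, we can take $\delta=1$. The expression $\int f_1\,\d f_2\wedge\d f_3$ is alternating in $(f_1,f_2,f_3)$, so
$$V(U)-V(W)=\int(U^1-W^1)\,\d U^2\wedge\d U^3+I+\int(U^3-W^3)\,\d W^1\wedge\d W^2,$$
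where $I=\int(U^2-W^2)\,\d U^3\wedge\d W^1$. The first and last terms are bounded by $A(U)$ and $A(W)$. For $(s,s')\in[0,4]^2$, let
$$\alpha=\{U^3\in s+4\Zm\},\qquad\beta=\{W^1\in s'+4\Zm\}.$$
By Sard's theorem, these are transverse closed submanifolds for almost every $(s,s')$. Let $\varepsilon(q)$ be the sign of $\d U^3\wedge\d W^1$ at a crossing $q$, and put
$$S=\sum_{q\in\alpha\cap\beta}\varepsilon(q)(U^2-W^2)(q),\qquad\Lambda=\text{length}(U_{|\alpha})+\text{length}(W_{|\beta}).$$
The area and coarea formulas give
$$I=\int_{[0,4]^2}S\,\d s\,\d s',\qquad\int_{[0,4]^2}\Lambda\,\d s\,\d s'\leq4\big(A(U)+A(W)\big).$$

We measure lengths on $\alpha$ through $U$, and on $\beta$ through $W$. On each component of length greater than $1$, we mark points, other than crossings, which cut it into arcs of length at most $1$. This can be done with at most $2\Lambda$ marks in all. Call pieces these arcs and the unmarked components.

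On a piece of $\alpha$, the oscillation of $W^1$ is at most $3$. All its crossings therefore lie on one level of $W^1$, and their signs alternate along the piece. The same holds on $\beta$, with $U^3$. On each piece of $\alpha$, let $f$ be constant and equal to one of the values of $U^2$ on that piece. Define $g$ on $\beta$ in the same way from $W^2$. Then $|f-g|\leq3$ at the crossings, and Lemma \ref{curves} applies.

By pairing consecutive crossings, we see that the sum of $\varepsilon(U^2-f)$ over a piece of $\alpha$ is at most twice its length in absolute value. The same is true of $\varepsilon(W^2-g)$ on $\beta$. Hence $|S|\leq2\Lambda+6(2\Lambda+k)$, and $|I|\leq56(A(U)+A(W))+96k$.
\end{proof}

\section{Conclusion}\label{conclusion}

\subsection{Proof of Theorem \ref{main}}

The upper bound is trivial for $p=1$, and it is Proposition \ref{upper} for $1<p\leq3/2$. For larger $p$, it follows from the case $p=3/2$ by H\"older's inequality.

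For the lower bound with $p<3/2$, apply Lemma \ref{scale} to the maps of Proposition \ref{tree}, with $\epsilon=c_0\ell^{1-2p}$. If $c_0$ is a small constant, the rescaled maps belong to $\mK_p$. By (\ref{exponent}),
$$\omega_p(2\epsilon)\geq c\,\epsilon^4m\ell\geq c\,\epsilon^{\theta(p)} .$$
These values of $\epsilon$ form a geometric sequence and $\omega_p$ is non-decreasing, so the bound extends to all $\delta\leq1$.

For $p\geq3/2$, take $u=c_0(\xi t_1,\xi t_2,\partial_3\psi)$, where $\xi\in C_c^\infty(N)$ equals $1$ near the support of $\psi$. For small $c_0$ we have $u\in\mK_p$ and $|u|\leq1$. Since $\int\psi\det\d u=-c_0^3\int(\partial_3\psi)^2\neq0$, the map $w=(1-\delta)u$ gives the result. \qed

\subsection{Proof of Theorem \ref{smooth}}

Let $\delta=\|u-w\|_\infty$ and $\lambda=\|\wedge_2\d u\|+\|\wedge_2\d w\|$. Mollification does not increase $\delta$, and the minors of the mollified maps converge in $L^1_{\rm loc}$. The argument below takes place in a compact subset of $N$, so we may assume that $u$ and $w$ are smooth. For each closed ball $B\subset N$, Stokes' formula and Proposition \ref{volume} with $k=0$ give
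$$\Big|\int_BJ\,\d t\Big|\leq100\,\delta\int_{\partial B}\lambda .$$
Fix $a>0$ smaller than the distance from the support of $\psi$ to $\partial N$. Let $\phi$ be a radial function, smooth away from $0$ and supported in the ball of radius $a$, with $|\d\phi|$ integrable. Writing $\phi$ as an integral of indicator functions of balls, we get for each $t_0$ in the support of $\psi$
\begin{equation}\label{radial}
\Big|\int\phi(t-t_0)J(t)\,\d t\Big|\leq100\,\delta\int|\d\phi(t-t_0)|\,\lambda(t)\,\d t .
\end{equation}
Let $\phi_1$ be the product of $-1/(4\pi|t|)$ with a smooth radial cut-off, supported in that ball and equal to $1$ near $0$. Then $\Delta\phi_1$ is the Dirac mass minus a smooth radial function $\phi_2$, and
$$\psi=(\Delta\psi)*\phi_1+\psi*\phi_2 .$$
We apply (\ref{radial}) to $\phi_1$ and $\phi_2$, and integrate in $t_0$ against $|\Delta\psi|$ and $|\psi|$ respectively. \qed

\subsection{An example}

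We prove Theorem \ref{four}. Choose smooth non-decreasing functions $\tau_0,\tau_1$ with $\tau_i(s+1)=\tau_i(s)+1$, whose derivatives have disjoint supports. Choose a smooth $1$-periodic function $\eta$, equal to $i$ near the support of $\tau_i'$. For $y\in\Rm^3$, put $\eta_j=\eta(y_j)$ and
$$T_i(y)=\big(\tau_i(y_1),\tau_i(y_2),\tau_i(y_3)\big),\qquad
h(y)=\eta_1\eta_2+\eta_2\eta_3+\eta_3\eta_1-2\eta_1\eta_2\eta_3 .$$
The function $h$ is a majority vote: it equals $i\in\{0,1\}$ as soon as two of the $\eta_j$ do. Hence $h\equiv i$ near each point where $\d T_i$ has rank at least two.

Take $\zeta,\xi\in C_c^\infty(\Rm^n)$, with $\int\zeta=1$ and $\xi=1$ near the support of $\zeta$. Write $t=(y,t_4,\dots,t_n)$ and set, for small $\nu>0$,
$$v_i(t)=\big(\xi(t)\,\nu T_i(y/\nu),\ \zeta(t)h(y/\nu),\ \xi(t)t_5,\dots,\xi(t)t_n\big).$$
Then $|v_0-v_1|\leq C\nu$. The only unbounded part of $\d v_i$ is the term $\nu^{-1}\zeta\,\d h$ in the fourth row, so all minors are $O(1/\nu)$. Where this term is not zero, $\d T_i$ has rank at most one, and the three columns $\partial_{y_j}v_i$ are linearly dependent. Thus the minors which use all three of these columns are $O(1)$. Finally,
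$$\det\d v_0=0,\qquad\det\d v_1=\partial_4\zeta(t)\,\det\d T_1(y/\nu).$$
Since $\det\d T_1$ has mean one, $\int t_4\det\d v_1\to-1$ as $\nu\to0$.

Now compress the first three variables:
$$u(t)=v_0(y/\nu,t_4,\dots,t_n),\qquad w(t)=v_1(y/\nu,t_4,\dots,t_n).$$
A minor which uses $j$ of the first three columns is multiplied by $\nu^{-j}$. All minors are now $O(\nu^{-3})$, and the supports have volume $O(\nu^3)$. Therefore
\begin{equation}\label{ex}
\int r(\d u)+r(\d w)\leq C,\qquad|u-w|\leq C\nu,\qquad\int t_4J\to-1 .
\end{equation}
Lemma \ref{scale}, with $m=\ell=1$ and a fixed small $\epsilon$, ends the proof. \qed

\subsection{General superlinear growth}

\begin{cor}\label{norate}
Let $n\geq3$, and let $\omega$ be a positive non-decreasing function on $(0,\infty)$ which tends to $0$ at $0$. There are a convex superlinear function $l$ and compactly supported Cartesian maps $u_j,w_j$ on $N$, smooth if $n\geq4$, such that $\|u_j-w_j\|_\infty\to0$ and
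$$\sup_j\int_Nl(r(\d u_j))+l(r(\d w_j))\,\d t<\infty,\qquad
\frac{|\int_N\psi J(u_j,w_j)\,\d t|}{\omega(\|u_j-w_j\|_\infty)}\to\infty .$$
\end{cor}

\begin{proof}
Let $s>0$ be small. If $n=3$, apply Lemma \ref{scale} with $\epsilon=s/\ell$ to the maps of Proposition \ref{tree} for $p=1$. If $n\geq4$, apply it with $\epsilon=s$ to the maps in (\ref{ex}). We get pairs with
$$\int_Nr(\d u)+r(\d w)\leq Cs^n,\qquad\Big|\int_N\psi J\Big|\geq cs^{n+1},$$
and with $\|u-w\|_\infty$ as small as we wish. Take $s_j\to0$ and arrange that $\omega(\|u_j-w_j\|_\infty)\leq s_j^{n+2}$. The functions $r(\d u_j)$ and $r(\d w_j)$ tend to $0$ in $L^1$, so they are uniformly integrable. The theorem of de la Vall\'ee Poussin provides $l$.
\end{proof}

We have not determined the order of $\omega_p$ for $n\geq4$ and $p>1$.

\appendix
\section{Null-Lagrangians}

In \cite{BB}, the class $\text{cart}_n(N,\Rm^n)$ consists of the maps $u\in W^{1,1}$ with integrable minors such that $\int_NF(t,u,\d u)\,\d t=0$ for each $F$ in a set $\mathcal N_n$ of null-Lagrangians. These are affine in the minors, have continuous coefficients, and vanish for $t$ outside a compact subset of $N$. By Lemma 4 of \cite{BB}, such maps satisfy (\ref{cart}), so our upper bounds apply to them. Our examples are bounded, and the following standard argument places them in that class.

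\begin{lem}
A bounded Cartesian map belongs to $\text{\rm cart}_n(N,\Rm^n)$.
\end{lem}

\begin{proof}
For $F\in\mathcal N_n$, we can write $F(t,u,\d u)\,\d t=(Id,u)^*\Xi$ with a continuous $n$-form $\Xi$ on $N\times\Rm^n$. Mollification in $(t,x)$ preserves the null-Lagrangian property. Since $u$ is bounded, we may thus assume that $\Xi$ is smooth.

The first variation of the integral vanishes at every smooth map. Hence $i_Y\d\Xi$ vanishes on the tangent planes of all graphs, for each vertical vector $Y$. The $n$-vectors of these planes span $\wedge_n\Rm^{2n}$, and each basis $(n+1)$-vector has a vertical factor, so $\d\Xi=0$. The homotopy formula along the fibers gives $\Xi=F(t,0,0)\,\d t+\d\beta$, where $\beta$ has compact support in $t$. The first term has integral zero.

By (\ref{cart}), we have $\int_N(Id,u)^*\d\beta=0$ when $\beta$ is the product of a test form in $t$ and a form in $x$. Finite sums of such products approximate the general $\beta$ in $C^1$ on bounded sets, so the equality holds for it as well.
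\end{proof}

\end{document}
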